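# Pointwise adaptivity and exact risk rates of penalized wavelet monotone regression

Claude

*Autonomous unpublished manuscript*

### Abstract

This paper studies the penalized wavelet monotone regression estimator of Antoniadis, Bigot and Gijbels, for an equidistant design and compactly supported wavelets of bounded variation with $N\ge2$ vanishing moments. We prove a pointwise oracle inequality in terms of local polynomial approximation, with no lower bound on the slope of the regression function. For Gaussian errors and the universal threshold we deduce the exact order of the maximum quadratic risk over the monotone functions of a Besov ball $B^r_{p,q}$ with $(1/p-1/2)_+<r<N$. This order is smaller than the bound originally stated. On compact subintervals of $(0,1)$ we also find the exact order of the maximum $L_\pi$ risk, $1\le\pi\le\infty$, for $0<r<N$, $r\ne1/p$, except at two values of $\pi$ at most. For $1/p<r<N$, the estimator attains the minimax rate in supremum norm on these subintervals if and only if $p=\infty$ or $r\ge1+1/p$.

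*Key words and phrases:* Besov spaces; Minimax rates; Monotonicity; Oracle inequality; Spatial adaptation; Wavelet thresholding.

*AMS subject classifications:* Primary 62G08; secondary 62G20.

## 1 Introduction

A dose-response curve or a growth curve may be known to increase while its smoothness is unknown and varies from place to place. One would then like a monotone estimate whose accuracy at each point reflects the smoothness near that point. For isotonic regression, local and uniform error bounds are given in Zhang [17], Durot, Kulikov and Lopuhaä [8] and Yang and Barber [16]. These bounds are governed by the increments of the regression function and gain nothing from higher order smoothness at points of positive slope.

Antoniadis, Bigot and Gijbels [1] minimize a least-squares criterion with an $\ell_1$ wavelet penalty under the monotonicity constraint. Their Theorem 4.1 states that, with the universal threshold, the maximum quadratic risk over a ball of $B^r_{1,1}$, $r>1/2$, is $O(n^{-2r/(2r+1)}\log n)$. The proof in [1] compares the estimator with soft thresholding and leaves a remainder of order $(\log n/n)^{1/2}$, which exceeds the stated rate. Quadratic risk can also be approached by the lasso arguments of Koltchinskii, Lounici and Tsybakov [10], which allow a convex constraint. Those arguments are global. They do not show whether the constraint, which couples all the coefficients, destroys the spatial adaptivity that Donoho, Johnstone, Kerkyacharian and Picard [7] established for thresholding.

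Other estimators are better understood in this respect. Rearranging an unconstrained estimate does not increase its $L_\pi$ error (Chernozhukov, Fernández-Val and Galichon [4]), so two-step procedures inherit the unconstrained rates. Lebair and Shen [11] obtain uniform bounds for constrained B-splines with prescribed knots. Chatterjee [3] obtains pointwise bounds for total variation denoising, and for new higher order estimators, from min-max formulas. We know of no pointwise or uniform rate for the estimator of [1].

Our main result bounds the error of that estimator at every design point by a local polynomial bias plus a stochastic term, for every window centred at the point. Bounds of this form were proved for adaptive window estimators by Goldenshluger and Nemirovski [9] and Lepski, Mammen and Spokoiny [12], and we follow [12] in passing from pointwise to global risks. The proof starts from a contraction property found in [16]. Its main step is a weighted energy estimate, modelled on Caccioppoli's inequality for elliptic equations, which exploits the fact that the Lagrange multiplier is small wherever the fit has no long flat piece.

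For Gaussian errors and smoothness $r$ below the number of vanishing moments, this has three consequences.

- The rate in [1] is replaced by the exact order $(\log n/n)^{2\bar r/(2\bar r+1)}$, where $\bar r=\max(r,1)$.
- Away from the end points of $[0,1]$, and apart from some limiting parameter values, we obtain the exact order of the maximum risk for all $L_\pi$ losses and all Besov balls.
- Away from the end points, we identify the balls with $r>1/p$ on which the estimator is rate minimax in supremum norm. They include all Hölder balls. On the remaining balls, monotonicity removes the logarithm from the minimax rate itself.

Section 2 describes the estimator and the assumptions on the wavelets. Section 3 draws first consequences from the optimality conditions. The main results are stated in Section 4, and Section 5 contains concluding remarks. Appendix A collects the known facts that we use, and Appendix B contains the proofs.

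## 2 Description of the estimator

We begin with notation. Let $n$ be a power of 2 and $[n]=\{1,\dots,n\}$. A vector $v\in\mathbb R^n$ has entries $v(k)$ and is extended by zero to $\mathbb Z$. We write $\nabla v(k)=v(k+1)-v(k)$ and $\operatorname{osc}(v,I)=\max_Iv-\min_Iv$. An *interval* of $[n]$ is a set of consecutive integers, and an *arc* is a set of integers that are consecutive modulo $n$. A *window* centred at $i$ is an interval $\{i-h,\dots,i+h\}\subset[n]$ with $h\ge0$.

The observations are
$$y(i)=\mathbf f(i)+z(i),\qquad \mathbf f(i)=f(i/n),\qquad i\in[n],\tag{2.1}$$
where $f$ is nondecreasing and $z$ is the noise.

Let $\psi_\gamma$, $\gamma\in\Gamma$, be the rows of an orthogonal discrete wavelet transform $W_n$, and put $v_\gamma=\langle v,\psi_\gamma\rangle$. Each $\gamma$ has a scale $\ell_\gamma\in\{1,2,4,\dots,n\}$, equal to $n2^{-j}$ at level $j$, and an arc $I_\gamma$. We assume the following, with constants $L\ge1$ and $N\ge2$ independent of $n$.

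**(W1)** The vector $\psi_\gamma$ vanishes outside $I_\gamma$, and $|I_\gamma|\le L\ell_\gamma$. An interval $I$ meets $I_\gamma$ for at most $L(1+|I|/\ell)$ indices $\gamma$ of scale $\ell$.

**(W2)** $\sum_{k\in\mathbb Z}|\nabla\psi_\gamma(k)|\le L\ell_\gamma^{-1/2}$. In particular $\|\psi_\gamma\|_\infty\le L\ell_\gamma^{-1/2}$.

**(W3)** If $I_\gamma$ contains neither $1$ nor $n$, then $\psi_\gamma$ is orthogonal to all polynomials of degree less than $N$.

These conditions hold for the periodized transforms, and the boundary corrected transforms of [5], built from compactly supported wavelets and scaling functions of bounded variation with $N$ vanishing moments. The symlets used in [1] are an example. The coarsest level is fixed and its scaling vectors receive the arc $[n]$, while the arcs of boundary wavelets are taken to contain the end point. Condition (W2) follows from bounded variation, because the entries of $\psi_\gamma$ are the inner products of a continuous-time basis function with the scaling functions of level $\log_2n$.

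Let $\Gamma_0$ be a possibly empty set of unpenalized coarse indices, all with $I_\gamma=[n]$. For $\lambda>0$, the estimator $\hat f^c$ of [1] is the unique solution of
$$\min_{v(1)\le\dots\le v(n)}\ \frac12\|y-v\|_2^2+\lambda\sum_{\gamma\notin\Gamma_0}|v_\gamma|.\tag{2.2}$$

## 3 Optimality conditions

### 3.1 The multipliers

Write $u=\hat f^c$. As shown in Section 3.1 of [1], the solution is characterized by multipliers $\mu$ and $\nu$. Here $\mu\in[-1,1]^\Gamma$ vanishes on $\Gamma_0$ and satisfies $\mu_\gamma u_\gamma=|u_\gamma|$ elsewhere. The sequence $\nu\ge0$ vanishes outside $\{1,\dots,n-1\}$, and
$$u_\gamma-y_\gamma+\lambda\mu_\gamma=\sum_k\nu(k)\nabla\psi_\gamma(k),\qquad \nu(k)\nabla u(k)=0\tag{3.1}$$
for all $\gamma$ and $k$. With $\xi=z-\lambda W_n^T\mu$, the first equation reads
$$u(k)=\mathbf f(k)+\xi(k)+\nu(k-1)-\nu(k).\tag{3.2}$$
Together with the conditions on $\nu$, this says that $u=\operatorname{iso}(\mathbf f+\xi)$, where $\operatorname{iso}$ is the Euclidean projection onto the nondecreasing vectors.

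### 3.2 First order bounds

Put $Z=\max_\gamma|z_\gamma|$. The sliding window norm of [16] is
$$\|v\|_{sw}=\max_I|I|^{-1/2}\Big|\sum_{k\in I}v(k)\Big|,$$
where $I$ runs over the intervals of $[n]$.

**Proposition 3.1** *Under (W1)–(W3) there is $C=C(L)$ such that, for all $v\in\mathbb R^n$,*
$$C^{-1}\|v\|_{sw}\le\max_\gamma|v_\gamma|\le C\|v\|_{sw}.\tag{3.3}$$
*Moreover, in model (2.1),*
$$\|u-\mathbf f\|_{sw}\le C(\lambda+Z),\qquad|\nu(k)-\nu(k')|\le C(\lambda+Z)|k-k'|^{1/2},\tag{3.4}$$
*and for every window $B$ centred at $i$,*
$$|u(i)-\mathbf f(i)|\le\operatorname{osc}(\mathbf f,B)+C(\lambda+Z)|B|^{-1/2}.\tag{3.5}$$

*Proof:* see Appendix B. □

## 4 Asymptotic properties

### 4.1 A pointwise oracle inequality

Inequality (3.5) is of the type known for isotonic regression. We now replace the oscillation by the error of polynomial approximation,
$$\Delta_N(B)=\min_{\deg P<N}\ \max_{k\in B}|\mathbf f(k)-P(k)|.$$
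For $0<\rho<1$, let
$$\ell_B=\max\{\ell_\gamma:\ I_\gamma\subset B,\ |z_\gamma|>\rho\lambda\},\qquad\max\emptyset=0.$$
This is the coarsest scale at which the noise in $B$ approaches the threshold. The next theorem is deterministic.

**Theorem 4.1** *Assume (W1)–(W3) and let $0<\rho<1$. There is $C=C(L,N,\rho)$ such that, whenever $\mathbf f$ is nondecreasing and $Z\le2\lambda$,*
$$|\hat f^c(i)-\mathbf f(i)|\le C\left\{\Delta_N(B)+\frac{\lambda+\ell_B^{1/2}\operatorname{osc}(\mathbf f,B)}{|B|^{1/2}}\right\}\tag{4.1}$$
*for every $i\in[n]$ and every window $B$ centred at $i$. In particular, if $Z\le\rho\lambda$, then*
$$|\hat f^c(i)-\mathbf f(i)|\le C\min_B\big\{\Delta_N(B)+\lambda|B|^{-1/2}\big\}\quad\text{for all } i.$$

The term containing $\ell_B$ lets us treat the universal threshold, at which the condition $Z\le\rho\lambda$ fails with high probability. In the rest of this section we assume (W1)–(W3) and

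**(G)** the $z(i)$ are independent $\mathcal N(0,\sigma^2)$ variables, $\sigma>0$ is fixed, and $\lambda=\sigma\sqrt{2\log n}$.

**Corollary 4.1** *Let $\alpha,M>0$. For each $i$, let $B(i)$ be a nonrandom window centred at $i$ with $\operatorname{osc}(\mathbf f,B(i))\le Mn^{-\alpha}$. Then*
$$\mathbb E\max_{i\in[n]}\left(\frac{|\hat f^c(i)-\mathbf f(i)|}{\Delta_N(B(i))+\lambda|B(i)|^{-1/2}}\right)^2\le C(L,N,\alpha,M,\sigma).$$

Suppose for instance that $f(x)=P(x)+O(|x-x_0|^r)$ near a point $x_0\in(0,1)$, with $r>0$ and $\deg P<N$. Take a window of length of order $n(\log n/n)^{1/(2r+1)}$ at the design point nearest to $x_0$, and singletons elsewhere. The mean squared error at that point is then $O((\log n/n)^{2r/(2r+1)})$, whatever jumps $f$ has elsewhere.

### 4.2 Maximum risk over Besov balls

Let $0<r<N$, $1\le p,q\le\infty$ and $M>0$. Denote by $\mathcal F$ the set of nondecreasing functions with
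$$\|f\|_{B^r_{p,q}}=\|f\|_p+\big\|t^{-r}\omega_N(f,t)_p\big\|_{L_q((0,1),dt/t)}\le M,$$
where $\omega_N$ is the modulus of smoothness on $[0,1]$. When $r>1/p$ the functions are taken continuous. For sufficiently regular wavelets on the interval, this norm is equivalent to the coefficient norm used in [1].

For $1\le\pi\le\infty$ and $0\le a<1/2$, define
$$\|v\|_{\pi,a}=\Big(\frac1n\sum_{a\le i/n\le1-a}|v(i)|^\pi\Big)^{1/\pi},\qquad\mathcal R_{\pi,a}(\tilde f)=\sup_{f\in\mathcal F}\mathbb E\|\tilde f-\mathbf f\|_{\pi,a}^2,$$
with a maximum when $\pi=\infty$. The risk studied in [1] is $\mathcal R_{2,0}$.

Put $\bar r=\max(r,1)$, $s=(r-1/p)_+$ and $\pi_*=p(2r+1)$. Define the exponent $\beta$ by the following table.

| Line | Range | $\beta$ |
|---|---|---|
| 1 | $r\ge1,\ \pi\le\pi_*$ | $r/(2r+1)$ |
| 2 | $r<1,\ \pi\le3$ | $1/3$ |
| 3 | $1/p<r<1,\ 3\le\pi\le\pi_*$ | $1/\pi+(1-3/\pi)\,s/(2r+1-3/p)$ |
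| 4 | $r>1/p,\ \pi\ge\pi_*$ | $(s+1/\pi)/(2s+1)$ |
| 5 | $r\le1/p,\ \pi\ge3$ | $1/\pi$ |

Where two lines apply, they give the same value. A *finite* $\pi$ to which two lines apply is called *critical*. Only $3$ and $\pi_*$ can be critical.

**Theorem 4.2** *Assume (W1)–(W3), (G) and $0<r<N$. The following hold for large $n$, with positive constants independent of $n$.*

*(i) If $r>1/p-1/2$, then*
$$\mathcal R_{2,0}(\hat f^c)\asymp(\log n/n)^{2\bar r/(2\bar r+1)}.$$

*(ii) Let $0<a<1/2$ and $1\le\pi\le\infty$. If $r=1/p$ and $\pi>3$, assume $q=\infty$. For noncritical $\pi$,*
$$c(\log n/n)^{2\beta}\le\mathcal R_{\pi,a}(\hat f^c)\le C(\log n/n)^{2\beta}.$$
*For critical $\pi$ the same holds with the upper bound multiplied by $(\log n)^{2/\pi}$.*

With $p=q=1$, part (i) improves the bound stated in [1] by the factor $(\log n)^{1/(2r+1)}$ when $r\ge1$, and by a power of $n$ when $1/2<r<1$. It also shows that no better order holds for this estimator.

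We finally compare $\hat f^c$ with all estimators. Let $\mathcal R^*_{\pi,a}=\inf_{\tilde f}\mathcal R_{\pi,a}(\tilde f)$.

**Theorem 4.3** *Under the assumptions of Theorem 4.2(ii):*

*(i) $\mathcal R^*_{\pi,a}\ge cn^{-2\beta}$.*

*(ii) If $r\ge1+1/p$ and $\pi>\pi_*$, or if $p=\pi=\infty$, then*
$$\mathcal R^*_{\pi,a}\asymp\mathcal R_{\pi,a}(\hat f^c)\asymp(\log n/n)^{2\beta}.$$

*(iii) If $p<\infty$ and $1/p<r<1+1/p$, then $\mathcal R^*_{\infty,a}\asymp n^{-2s/(2s+1)}$, and isotonic regression attains this rate.*

Thus $\hat f^c$ is minimax up to a logarithmic factor throughout the table. For $r>1/p$ it is rate minimax in the norm $\|\cdot\|_{\infty,a}$ exactly when $p=\infty$ or $r\ge1+1/p$. The rate in (iii) is strictly faster than the unconstrained minimax rate $(\log n/n)^{2s/(2s+1)}$ of [7].

The uniform bounds cannot be obtained by comparing risks with soft thresholding at the same threshold. Take $f=0$ and one of the standard transforms of Section 2. With probability of order $(\log n)^{-1/2}$, some finest level coefficient located in $[a,1-a]$ exceeds $\lambda+\sigma^2/\lambda$. Soft thresholding therefore has $\mathcal R_{\infty,a}\ge c(\log n)^{-3/2}$, whereas the constrained estimator converges at a polynomial rate when $r>1/p$.

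The proofs of these results are given in Appendix B.

## 5 Concluding Remarks

Building monotonicity into the penalized criterion preserves the spatial adaptivity of wavelet thresholding, including near points where the derivative vanishes.

The proofs use the penalty only through (3.1), the bound $|\mu_\gamma|\le1$, and the inequality $u_\gamma(u_\gamma+\lambda\mu_\gamma)\ge\lambda|u_\gamma|$ for $\gamma\notin\Gamma_0$. These hold at every local minimizer when $\lambda|v_\gamma|$ is replaced by $p_\lambda(|v_\gamma|)$, where $p_\lambda\in C^1[0,\infty)$ and $(\lambda-t)_+\le p'_\lambda(t)\le\lambda$. The results therefore apply to any measurable choice of local minimizer for the SCAD and hard thresholding penalties of Antoniadis and Fan [2].

Two questions are left open. Our windows are symmetric, so we obtain no uniform consistency up to the end points of $[0,1]$. We also do not know whether the extra logarithm at the critical values of $\pi$ is needed.

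## Appendix A

We collect here the known results used in the proofs.

**• Isotonic projection.** By Lemma 2 of Yang and Barber [16],
$$\|\operatorname{iso}(v)-\operatorname{iso}(w)\|_{sw}\le\|v-w\|_{sw}\qquad(v,w\in\mathbb R^n).\tag{A.1}$$
Also $\operatorname{iso}(v)(i)=\min_{d\ge i}\max_{j\le i}\bar v_{[j,d]}$, where $\bar v_I$ is the mean of $v$ over $I$; see [13].

**• Polynomials.** Let $U$ have degree at most $N$, and suppose that $|U|\le1$ at $m+1$ consecutive integers, with $m\ge N$. Then
$$|U'|\le C(N,K)/m\quad\text{within distance }Km\text{ of these integers.}\tag{A.2}$$
This follows by Lagrange interpolation at $N+1$ of them with spacing $\lfloor m/N\rfloor$.

**• Besov spaces** (see [6, 14]). The space $B^r_{p,q}$ embeds in $B^r_{p,\infty}$. The latter embeds in $L_{p'}$ if $r>1/p-1/p'$, in a Hölder space of positive order if $r>1/p$, and in $B^{r'}_{p',\infty}$ if $0<r'\le r$ and $r'-1/p'=r-1/p$. On a ball of $B^r_{p,\infty}$ one has $\omega_k(f,t)_p\le Ct^r$ for every integer $k>r$.

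Let $E_k(f,J)_p$ be the $L_p(J)$ distance from $f$ to the polynomials of degree less than $k$. For nonoverlapping intervals $J$ of length $t$, Whitney's theorem in its averaged form gives $\|(E_k(f,J)_p)_J\|_{\ell_p}\le C\omega_k(f,t)_p$.

Suppose now that $1/p<r<k$, and bisect each $J$ repeatedly. The best polynomials on an interval $J'$ and on one of its halves differ on that half by at most $C|J'|^{-1/p}E_k(f,J')_p$. Summing over the generations with Minkowski's inequality gives
$$\|(E_k(f,J)_\infty)_J\|_{\ell_p}\le C\sum_{j\ge0}(2^{-j}t)^{r-1/p}\le Ct^s.\tag{A.3}$$
The windows $B$ of half-length $h\ge1$ fall into $2h$ nonoverlapping families. Hence, uniformly over $\mathcal F$,
$$\max_B\Delta_k(B)\le C(h/n)^s,\qquad\frac1n\sum_B\Delta_k(B)^p\le C(h/n)^{rp}\quad(p<\infty).\tag{A.4}$$
For $h=0$ these bounds are trivial.

**• Lower bounds** (Theorem 2.5 of [15]). Suppose that $m+1\ge3$ parameters are pairwise at distance at least $d$, and that their laws satisfy $\mathrm{KL}(P_j,P_0)\le\frac1{10}\log m$ for all $j$. Then the minimax squared risk is at least $cd^2$, for an absolute constant $c>0$.

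## Appendix B. Proofs

**Proof of Proposition 3.1.** The arc $I_\gamma$ consists of at most two intervals. On each of them the partial sums of $v$ are bounded by $(L\ell_\gamma)^{1/2}\|v\|_{sw}$. Summation by parts and (W2) give $|v_\gamma|\le C\|v\|_{sw}$.

Conversely, $\sum_Iv=\sum_\gamma v_\gamma\langle1_I,\psi_\gamma\rangle$. By (W3), the inner product vanishes unless $I_\gamma$ contains $1$, $n$ or an end point of $I$. This leaves at most $8L$ indices at each scale $\ell$, and for each of them $|\langle1_I,\psi_\gamma\rangle|\le C\min(\ell^{1/2},|I|\ell^{-1/2})$. The sum over dyadic $\ell$ is at most $C|I|^{1/2}$, which proves (3.3).

It follows that $\|\xi\|_{sw}\le C(\lambda+Z)$. Since $u=\operatorname{iso}(\mathbf f+\xi)$ and $\mathbf f=\operatorname{iso}(\mathbf f)$, the first bound in (3.4) follows from (A.1). The second follows by summing (3.2) over an interval. Finally, $u(i)$ lies between the means of $u$ over $\{i-h,\dots,i\}$ and over $\{i,\dots,i+h\}$, which gives (3.5). □

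**Proof of Theorem 4.1.** Let $A$ be twice the expression in braces in (4.1), and put $H=(\lambda/A)^2$. Then $H\le|B|/4$. If $H<N$, (3.4) gives $|u(i)-\mathbf f(i)|\le C\lambda\le CA$. We therefore assume $H\ge N$.

For real $t$ write $B_t=\{k\in\mathbb Z:|k-i|\le t\}$. The half-length $h$ of $B$ is at least $H$, so $B_H\subset B$. Let $P$ attain $\Delta_N(B)$, and let $G=\max_{|x-i|\le h}|P'(x)|$. Since $\Delta_N(B)\le\operatorname{osc}(\mathbf f,B)$, (A.2) gives $G\le C\operatorname{osc}(\mathbf f,B)/|B|$. Hence
$$\lambda=AH^{1/2},\qquad|\mathbf f-P|\le A\ \text{ on }B,\qquad G(\ell_BH)^{1/2}\le CA.\tag{B.1}$$
It suffices to prove $|u(i)-P(i)|\le CA$.

*Step 1: choice of a radius.* Let $\varepsilon\in(0,1/8]$. Its value is fixed at the end of Step 5, and until then no constant depends on it.

Call $t$ *flat* if $u$ is constant on some interval $I\subset B_t$ with $|I|\ge\varepsilon t$. Put $R_0=2N\varepsilon^{-1}\max(1,\ell_B)$. Let $R$ be the first term of the sequence $H,H/2,H/4,\dots$ that is flat or at most $R_0$. Then $R\ge1$. We shall prove that
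$$\Big|\sum_{k\in I}(u-P)(k)\Big|\le CAR\quad\text{for every interval }I\subset B_R.\tag{B.2}$$

The vector $v=u-\mathbf f+(\mathbf f-P)1_{B_H}$ equals $u-P$ on $B_H$. By (3.4) and (B.1), $\|v\|_{sw}\le C\lambda$. This proves (B.2) when $R\ge H/8$. In Steps 2–5 we may thus assume $R\le H/16$. Then $2R>R_0$, so
$$\ell_B\le\varepsilon R,\qquad R\ge8,$$
and none of $2R,4R,\dots,H$ is flat.

*Step 2: the multiplier and a decomposition of $u$.* Put $\delta(k)=R+|k-i|$. Given $k\in B_{3H/4}$, take the smallest $t\in\{2R,4R,\dots,H\}$ with $|k-i|\le3t/4$. Then $t\le3\delta(k)$.

The points $k,\dots,k+\lfloor\varepsilon t\rfloor$ lie in $B_t$, and $t$ is not flat. So $\nabla u(k')>0$ for some $k'$ with $|k'-k|\le\varepsilon t$, and then $\nu(k')=0$. By (3.4),
$$0\le\nu(k)\le C\lambda(\varepsilon\delta(k))^{1/2}\qquad(k\in B_{3H/4}).\tag{B.3}$$

Let $\kappa=(1-\rho)/2$ and
$$\Lambda=\{\gamma:\ I_\gamma\cap B_{H/2}\ne\emptyset,\ \ell_\gamma\le\kappa^2H/L\}.$$
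For $\gamma\in\Lambda$ we have $|I_\gamma|\le\kappa^2H\le H/4$. Thus $I_\gamma$ is an interval containing neither $1$ nor $n$, and $\gamma\notin\Gamma_0$. Let $I_\gamma^+$ be $I_\gamma$ together with its left neighbour. This set lies in $B_{3H/4}$ and supports $\nabla\psi_\gamma$.

By (W3) and (B.1), $|\mathbf f_\gamma|\le A|I_\gamma|^{1/2}\le\kappa\lambda$ for $\gamma\in\Lambda$. Also $u_\gamma=v_\gamma$ on $\Lambda$, and (3.3) bounds every $|v_\gamma|$ by $C\lambda$. Therefore, for $\gamma\in\Lambda$,
$$|u_\gamma|\le C\lambda,\qquad|y_\gamma|\le3\lambda,\qquad|y_\gamma|\le(1-\kappa)\lambda\ \text{ if }\ell_\gamma>\ell_B.\tag{B.4}$$

Let $Q=\sum_{\gamma\in\Lambda}u_\gamma\psi_\gamma$. Let $w$ be the sum of $v_\gamma\psi_\gamma$ over the indices $\gamma\notin\Lambda$ whose arcs meet $B_{H/2}$. These indices have scales exceeding $\kappa^2H/L$, and there are at most $C$ of them at each scale. By (W2),
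$$u=P+w+Q\ \text{ on }B_{H/2},\qquad\|w\|_\infty+\sum_k|\nabla w(k)|\le C\lambda H^{-1/2}=CA.\tag{B.5}$$

*Step 3: a weight and a commutator bound.* Define
$$\eta(k)=\Big(\frac R{\delta(k)}-\frac{4R}H\Big)_+,\qquad\chi=\eta^4.$$
The weight $\chi$ vanishes outside $B_{H/4}$ and is at least $4^{-4}$ on $B_R$. Moreover $\chi\le(R/\delta)^4$, so $\sum_k\chi(k)\le CR$.

For $\gamma\in\Lambda$ put
$$\delta_\gamma=\min_{I_\gamma^+}\delta,\qquad\eta_\gamma=\max_{I_\gamma^+}\eta,\qquad\chi_\gamma=\eta_\gamma^4,\qquad o_\gamma=\operatorname{osc}(\chi,I_\gamma^+),$$
and set
$$\mathcal E=\sum_{\gamma\in\Lambda}\chi_\gamma|u_\gamma|,\qquad\mathcal D=\sum_{\gamma\in\Lambda}(1+\delta_\gamma/\ell_\gamma)^{1/2}o_\gamma|u_\gamma|.$$
Our aim is the bound $\mathcal E\le CAR^{1/2}$.

On $I_\gamma^+$ we have $\delta_\gamma\le\delta\le\delta_\gamma+L\ell_\gamma$. Hence $o_\gamma\le4\eta_\gamma^3\{R/\delta_\gamma-R/(\delta_\gamma+L\ell_\gamma)\}$, and
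$$(1+\delta_\gamma/\ell_\gamma)^{1/2}o_\gamma\le C\eta_\gamma^3\,\frac R{\delta_\gamma}\,(1+\delta_\gamma/\ell_\gamma)^{-1/2}.$$
If $\delta_\gamma\le H/8$, then $R/\delta_\gamma\le2\eta_\gamma$ and the right side is at most $C\chi_\gamma$. Otherwise, by Young's inequality, it is at most
$$C\eta_\gamma^3(R/H)(\ell_\gamma/H)^{1/2}\le C\chi_\gamma+C(R/H)^4(\ell_\gamma/H)^2.$$
The set $\Lambda$ has at most $CH/\ell$ elements of scale $\ell$, so $\sum_\Lambda(\ell_\gamma/H)^2\le C$. Using $|u_\gamma|\le C\lambda$ and $\lambda=AH^{1/2}$, we obtain
$$\mathcal D\le C\mathcal E+C\lambda(R/H)^4\le C(\mathcal E+AR^{1/2}).\tag{B.6}$$

Now let $g$ be any sequence with $|g|\le(\varepsilon\delta)^{1/2}$ on $B_{3H/4}$. Since $|\chi-\chi_\gamma|\le o_\gamma$ on $I_\gamma^+$, (W2) gives
$$\Big|\sum_kg\chi\nabla Q-\sum_{\gamma\in\Lambda}\chi_\gamma u_\gamma\sum_kg\nabla\psi_\gamma\Big|\le\sum_{\gamma\in\Lambda}|u_\gamma|\,o_\gamma\,\varepsilon^{1/2}(\delta_\gamma+L\ell_\gamma)^{1/2}L\ell_\gamma^{-1/2}\le C\varepsilon^{1/2}\mathcal D.\tag{B.7}$$

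*Step 4: the scales with large noise.* Let $\mathcal E_0$ be the part of $\mathcal E$ with $\ell_\gamma\le\ell_B$. For $\gamma\in\Lambda$ the vector $\psi_\gamma$ has mean zero, and $u$ is nondecreasing. Hence $|u_\gamma|\le(L\ell_\gamma)^{1/2}\sum_{k\in I_\gamma}\nabla u(k)$, and
$$\chi_\gamma|u_\gamma|\le C\ell_\gamma^{1/2}\sum_{k\in I_\gamma}\chi(k)\nabla u(k)+o_\gamma|u_\gamma|.$$
A point lies in at most $2L$ arcs of each scale. Also $\ell_\gamma\le\ell_B$ implies $\ell_\gamma\le\varepsilon\delta_\gamma$. Summing over these indices, we get
$$\mathcal E_0\le C\ell_B^{1/2}\sum_k\chi\nabla u+\varepsilon^{1/2}\mathcal D.$$

Insert $u=P+w+Q$ in the first term. By (B.1), the polynomial contributes at most $C\ell_B^{1/2}GR\le CAR^{1/2}$. By (B.5), $w$ contributes at most $C\ell_B^{1/2}A\le CAR^{1/2}$. For $Q$, apply (B.7) with the constant sequence $g=\ell_B^{1/2}$ and note that $\sum_k\nabla\psi_\gamma(k)=0$. Altogether,
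$$\mathcal E_0\le C\varepsilon^{1/2}\mathcal D+CAR^{1/2}.\tag{B.8}$$

*Step 5: the energy estimate.* For $\gamma\in\Lambda$,
$$u_\gamma(u_\gamma-y_\gamma+\lambda\mu_\gamma)\ge(\lambda-|y_\gamma|)|u_\gamma|.$$
Multiply the first equation of (3.1) by $\chi_\gamma u_\gamma$ and sum over $\Lambda$. Use (B.4) on the left. On the right use (B.7) with $g=\nu/(C\lambda)$, as (B.3) permits. This gives
$$\kappa\lambda\mathcal E-3\lambda\mathcal E_0\le\sum_k\nu\chi\nabla Q+C\lambda\varepsilon^{1/2}\mathcal D.\tag{B.9}$$

Because $\nu\nabla u=0$,
$$\sum_k\nu\chi\nabla Q=-\sum_k\nu\chi(\nabla P+\nabla w).$$
By (B.3), $0\le\nu\chi\le C\lambda R^{1/2}$. So only the decrease of $P$ and the variation of $w$ matter for an upper bound.

The set $\{k\in B_{H/4}:\nabla P(k)<0\}$ is a union of at most $N$ intervals. Along each of them $P$ decreases by at most $2A$, because $\mathbf f$ is nondecreasing and $|\mathbf f-P|\le A$. With (B.5), this gives
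$$\sum_k\nu\chi\nabla Q\le C\lambda AR^{1/2}.$$
Combining this bound with (B.6), (B.8) and (B.9), we find
$$\mathcal E\le C\varepsilon^{1/2}\mathcal E+CAR^{1/2}.$$

Fix $\varepsilon=\varepsilon(L,N,\rho)$ so that $C\varepsilon^{1/2}\le1/2$. Then $\mathcal E\le CAR^{1/2}$. The $\psi_\gamma$ are unit vectors, and $\chi_\gamma\ge4^{-4}$ when $I_\gamma$ meets $B_R$. Therefore
$$\sum_{k\in B_R}|Q(k)|\le4^4|B_R|^{1/2}\mathcal E\le CAR.$$
Together with (B.5), this proves (B.2).

*Step 6: conclusion.* We now have (B.2) for every value of $R$. If $R\le R_0$ and $\ell_B=0$, then $R\le C$, and (B.2) with $I=\{i\}$ finishes the proof. In the other two cases we show that $\operatorname{osc}(P,B_R)\le CA$.

If $R\le R_0$ and $\ell_B\ge1$, then $R\le(R_0H)^{1/2}\le C(\ell_BH)^{1/2}$. By (B.1), $\operatorname{osc}(P,B_R)\le2GR\le CA$.

If $R>R_0$, then $R$ is flat. So $u$ equals a constant $u_0$ on an interval $I\subset B_R$ with $|I|\ge\varepsilon R\ge N$. Let $U$ be the polynomial of degree at most $N$ with $U(x)-U(x-1)=P(x)-u_0$ and $U(\min I-1)=0$. By (B.2), $|U|\le CAR$ at $|I|+1$ consecutive integers. Then (A.2) gives $|U'|\le CA$ on $[i-R-1,i+R]$, whence $|P-u_0|\le CA$ on $B_R$.

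In both cases, (B.2) shows that the means of $u$ over $\{i-\lfloor R\rfloor,\dots,i\}$ and over $\{i,\dots,i+\lfloor R\rfloor\}$ are within $CA$ of $P(i)$. The value $u(i)$ lies between these two means. □

**Proof of Corollary 4.1.** Choose $\rho<1$ with $1-\rho^2<2\alpha$. On the event $Z\le2\lambda$, Theorem 4.1 bounds the squared maximum by $C(1+n^{-2\alpha}\ell_{[n]})$. There are at most $2Ln/\ell$ indices of scale $\ell$, and $\mathbb P(|z_\gamma|>\rho\lambda)\le n^{-\rho^2}$. Therefore
$$\mathbb E\,\ell_{[n]}\le\sum_\gamma\ell_\gamma n^{-\rho^2}\le Cn^{1-\rho^2}\log n\le Cn^{2\alpha}.$$

The event $Z>2\lambda$ has probability at most $n^{-3}$. On it, (3.4) bounds the squared maximum by $Cn(1+Z/\lambda)^2$. Since $\mathbb E(Z/\lambda)^4\le C$, the Cauchy–Schwarz inequality shows that this event contributes $O(n^{-1/2})$. □

**Proof of Theorem 4.2, upper bounds.** Put
$$\tau=\lambda n^{-1/2},\qquad t_0=\tau^{2\bar r/(2\bar r+1)},\qquad t_\infty=\tau^{2s/(2s+1)},\qquad h(t)=\lfloor\lambda^2/t^2\rfloor.$$
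A window of half-length $h(t)$ satisfies $\lambda|B|^{-1/2}\le t$, and $h(t)/n\le\tau^2/t^2$.

Let $k=N$ if $r\ge1$ and $r>1/p$, and let $k=1$ otherwise. In the second case $\bar r=1$ and $\Delta_1(B)=\operatorname{osc}(\mathbf f,B)/2$. Define
$$\varrho(i)=\min_B\{\Delta_k(B)+\lambda|B|^{-1/2}\},$$
where $B$ runs over the windows centred at $i$ of half-length at most $h(t_0)$. The singleton window shows that $\varrho\le\lambda$.

When $k=N$, the class $\mathcal F$ is bounded in a Hölder space, so these windows have oscillation $O(n^{-\alpha})$ for some $\alpha>0$. Corollary 4.1 when $k=N$, and (3.5) when $k=1$, give
$$\mathbb E\|\hat f^c-\mathbf f\|_{\pi,a}^2\le C\|\varrho\|_{\pi,a}^2.$$
For $t\ge t_0$ let
$$V(t)=n^{-1}\#\{i:\ a\le i/n\le1-a,\ \varrho(i)>2t\}.$$
If $\varrho(i)>2t$, then the interval $B$ of half-length $h(t)$ centred at $i$ either leaves $[n]$ or has $\Delta_k(B)>t$.

*Part (ii).* For large $n$ all these intervals lie in $[an/2,(1-a/2)n]$. If $r>1/p$, (A.4) gives $\|\varrho\|_{\infty,a}\le Ct_\infty$ and, for $p<\infty$,
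$$V(t)\le C(\tau^{2r}t^{-2r-1})^p.\tag{B.10}$$
Monotonicity and $\|f\|_p\le M$ imply $|f|\le C$ on $[a/2,1-a/2]$. When $k=1$ the oscillations telescope to $\sum_B\Delta_1(B)\le Ch(t)$, so
$$V(t)\le C\tau^2t^{-3}.\tag{B.11}$$
When $r\le1/p$, boundedness also gives $\|\varrho\|_{\infty,a}\le C=Ct_\infty$. This settles $\pi=\infty$. It also settles the case $p=\infty$, $r\ge1$, in which $t_\infty=t_0$.

In the remaining cases let $\bar V$ be the minimum of the applicable bounds (B.10) and (B.11), without their constants. Then $\bar V(t_0)=1$ and
$$\|\varrho\|_{\pi,a}^\pi\le Ct_0^\pi+C\int_{t_0}^{Ct_\infty}t^\pi\bar V(t)\,\frac{dt}t.$$
The function $t^\pi\bar V(t)$ consists of at most two powers of $t$, with exponents among $\pi-3$ and $\pi-\pi_*$. Up to a constant, its maximum is attained at $t_0$ in lines 1 and 2 of the table, and at $t_\infty$ in lines 4 and 5. In line 3 it is attained at $\tau^{2s/(2r+1-3/p)}$, which is the point where the two bounds cross, or $t_\infty$ if $p=\infty$.

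In every case the maximum is of order $\tau^{2\beta\pi}$. For noncritical $\pi$ the exponents that occur are nonzero, and the integral has the order of this maximum. For critical $\pi$ it is larger by a factor of at most $C\log n$.

*Part (i).* Now $a=0$, and $\|\varrho\|_{2,0}^2\le Ct_0^2+C\int_{t_0}^\lambda tV(t)\,dt$. It suffices to show that, for some $\theta>2$,
$$V(t)\le C\tau^2t^{-2}+C(t_0/t)^\theta\qquad(t_0\le t\le\lambda).\tag{B.12}$$
Indeed, the integral is then $O(\tau^2\log n+t_0^2)=O(t_0^2)$.

If $k=N$, at most $2h(t)$ of the intervals leave $[n]$, and (A.4) handles the others. This gives (B.12) with $\theta=\pi_*$, or with any $\theta$ if $p=\infty$.

If $k=1$, the condition $r>1/p-1/2$ gives $\|f\|_{p'}\le C$ for some finite $p'>2$. By monotonicity, $|f|\le Cd^{-1/p'}$ on $[d,1-d]$. For $d\ge\tau^2/t^2$, discard the indices with $i/n\notin[2d,1-2d]$ and telescope over the others. This gives
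$$V(t)\le Cd+Cd^{-1/p'}(t_0/t)^3.$$
Taking $\theta=3p'/(p'+1)>2$ and $d=\tau^2/t^2+(t_0/t)^\theta$ proves (B.12). □

**A family of test functions.** One construction serves for all the lower bounds. It depends on a noise level $\vartheta\in\{\tau,\sigma n^{-1/2}\}$ and on constants $c_0\le1/2$, $K\ge2$ and $c_1\le c_0$, chosen in this order.

Define $t_*$ and $b_*$ by $t_*^2b_*=\vartheta^2$ together with one of the relations

- (D) $t_*=b_*^{\bar r}$, for lines 1 and 2 of the table;
- (I) $t_*^{1-1/p}=b_*^s$, for line 3;
- (S) $t_*=b_*^s$, for lines 4 and 5.

If $\pi$ is critical, use the earlier of its two lines. Put $t=c_1t_*$ and $b=(c_0/c_1)^2b_*$, so that $t^2b=c_0^2\vartheta^2$. For small $c_1$ and large $n$ we have $8/n\le b\le n^{-\alpha}$, where $\alpha=1/(2\bar r+2)$.

Take $m\asymp1/b$ in case (D), $m=\lfloor1/t_*\rfloor$ in case (I), and $m=1$ in case (S). Choose design points $\bar x_1,\dots,\bar x_m$ in the middle half of $[a,1-a]$, at mutual distances at least $\max(4Kb,c(a)/m)$. This is possible in case (I) because $r<1$ implies $mb\to0$.

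Let $\phi$ be smooth, odd and supported in $[-1,1]$, with $|\phi|\le1$ and $\phi=1$ on $[1/4,3/4]$. Let $F$ be smooth and nondecreasing, zero on $(-\infty,-2K]$, constant on $[2K,\infty)$, and affine with slope $\|\phi'\|_\infty$ on $[-K,K]$. For $S\subset\{1,\dots,m\}$ define
$$g_j(x)=t\,\phi\Big(\frac{x-\bar x_j}b\Big),\qquad f_S=f_0+\sum_{j\in S}g_j.$$
In case (D), $f_0$ is a fixed strictly increasing linear function of Besov norm $M/2$. In cases (I) and (S), $f_0(x)=t\sum_jF((x-\bar x_j)/b)$.

We check that $f_S\in\mathcal F$ for small $c_1$. In case (D),
$$\omega_N(f_S-f_0,x)_p\le Ct(|S|b)^{1/p}\min(1,x/b)^N.\tag{B.13}$$
So $f_S-f_0$ has Besov norm at most $Ctb^{-r}\le Cc_1$. Its derivative is bounded by $Ct/b\le Cc_1$, so $f_S$ is nondecreasing.

In cases (I) and (S), $f_S$ is nondecreasing by the choice of $F$, and $\|f_S\|_\infty\le C_Ktm$. Bounding the $N$th derivative gives
$$\omega_N(f_S,x)_p\le C_Kt(mb)^{1/p}(x/b)^N\qquad(x\le b).$$
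For $x\ge b$, a first difference of step $x$ is at most $C_Kt(1+mx)$ and vanishes outside a set of measure $C_Kmx$. Thus
$$\omega_N(f_S,x)_p\le C_Kt\max\{(mx)^{1/p},mx\}\qquad(x\ge b).$$
In case (I), where $1/p<r<1$, the Besov norm is therefore at most $C_K(tm^{1/p}b^{-s}+tm)\le C_Kc_1$. In case (S) it is at most $C_Ktb^{-s}\le C_Kc_1$; this is the only place where we need $q=\infty$ for $r=1/p$.

Let $T$ be the set of indices $i$ with $(i/n-\bar x_j)/b\in[1/4,3/4]$ for some $j$. Then $|T|\asymp mnb$, and in each case $t(mb)^{1/\pi}\asymp\vartheta^{2\beta}$. By the inequalities of Hölder and Jensen, any random vector $e$ satisfies
$$\frac1{|T|}\sum_{i\in T}\mathbb E|e(i)|\ge\frac t4\quad\Longrightarrow\quad\mathbb E\|e\|_{\pi,a}^2\ge c\,\vartheta^{4\beta}.\tag{B.14}$$
Finally, the sampled bumps $\mathbf g_j$ have sum zero and satisfy
$$\|\mathbf g_j\|_2^2\le3nbt^2=3c_0^2n\vartheta^2.\tag{B.15}$$

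**Proof of Theorem 4.2, lower bounds.** Part (i) follows from part (ii) with $\pi=2$. For part (ii), take $\vartheta=\tau$ and $f=f_0+g$, where $g=\sum_{j=1}^mg_j$. We show that the estimator treats $g$ as noise and removes it.

An interval cuts at most two bumps, and complete bumps sum to zero. So (B.15) and (3.3) give $\max_\gamma|\mathbf g_\gamma|\le C_1c_0\lambda$, with $C_1=C_1(L)$. Fix $0<\rho_1<\rho<1$ with $\rho_1^2>1-\alpha$, and then $c_0$ with $C_1c_0\le\rho-\rho_1$.

For $i\in T$, let $B$ be the window centred at $i$ of half-length $\lfloor Knb/2\rfloor$. Apply Theorem 4.1 with signal $\mathbf f_0$ and noise $\mathbf g+z$. The signal is affine on $B$, so $\Delta_N(B)=0$.

By orthonormality, at most $|B|$ indices have $I_\gamma\subset B$. Hence $\ell_B=0$ except with probability at most $|B|n^{-\rho_1^2}$, which tends to zero. The coefficients of $\mathbf g+z$ are all at most $2\lambda$ in absolute value with probability tending to one. So, with probability at least $1/2$,
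$$|\hat f^c(i)-\mathbf f_0(i)|\le C\lambda(Knb)^{-1/2}=\frac{Ct}{c_0K^{1/2}}\le\frac t2,$$
provided $K$ is large. As $\mathbf f(i)-\mathbf f_0(i)=t$, we get $\mathbb E|\hat f^c(i)-\mathbf f(i)|\ge t/4$, and (B.14) applies. □

**Proof of Theorem 4.3.** *(i)* Take $\vartheta=\sigma n^{-1/2}$, $c_0=1/2$ and $K=2$. If $S$ and $S'$ differ in one element, (B.15) and Pinsker's inequality show that the corresponding laws are within total variation distance $1/2$.

Fix $i\in T$ and pair the sets that differ only in the bump at $i$. For any estimator $\tilde f$, the average over $S$ of $\mathbb E_S|\tilde f(i)-\mathbf f_S(i)|$ is then at least $t/4$. Hence the hypothesis of (B.14) holds for some $S$.

*(ii)* The upper bound is in Theorem 4.2. For the lower bound take $\vartheta=\tau$, $K=2$, and the functions $f_0,f_0+g_1,\dots,f_0+g_m$.

If $r\ge1+1/p$, take $t$ and $b$ from case (S), but use the linear $f_0$ and $m\asymp1/b$ centres. By (B.13), a single bump has Besov norm at most $Ctb^{-s}\le Cc_1$. Its slope is at most $Ct/b\le Cc_1$, since $s\ge1$. So these functions lie in $\mathcal F$. If $p=\pi=\infty$ and $r<1$, use case (I).

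In both situations the pairwise distances are at least $ctb^{1/\pi}\asymp\tau^{2\beta}$. For large $n$ we have $\log m\ge c'\log n$, with $c'>0$ depending only on $r$ and $p$. By (B.15), the Kullback–Leibler divergences are at most $3c_0^2\log n$. For small $c_0$ the last result of Appendix A applies.

*(iii)* The lower bound is part (i). Here $0<s<1$. By the embeddings of Appendix A we may keep $s$ fixed and assume $r<1$ and $p<\infty$. Then (A.3) holds with $k=1$.

Let $h_0\asymp n^{2s/(2s+1)}$ be a power of 2. Consider the dyadic blocks $D$ of $[n]$ that meet $[an,(1-a)n]$ and have length $2^jh_0\le an/2$, with $j\ge0$. Let $D'$ be the next block of the same length to the right. Call $D$ *good* if
$$\operatorname{osc}(\mathbf f,D\cup D')\le t:=C_2(h_0/n)^s.$$
By (A.3), all blocks with $j=0$ are good if $C_2$ is large, and at most $C2^{jsp}$ blocks of length $2^jh_0$ fail to be good.

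For each $i$ with $a\le i/n\le1-a$, select the largest good block containing $i$. A selected block either has maximal length or has a parent that is not good. Hence at most $C2^{jsp}$ blocks of length $2^jh_0$ are selected.

Let $D$ be the block selected for $i$, and put $d=\max D'$. The min-max formula gives
$$\operatorname{iso}(y)(i)-\mathbf f(i)\le t+X_D,\qquad X_D=\max_{l\le\max D}\bar z_{[l,d]}.$$
These means form a reverse martingale in the number of terms, which is at least $|D|$. Doob's inequality gives $\mathbb P(X_D>x)\le\exp(-|D|x^2/(2\sigma^2))$ for $x>0$. A union bound at each length now yields
$$\mathbb E\max_{D\text{ selected}}(X_D)_+^2\le C\sum_{j\ge0}\frac{j+1}{2^jh_0}\le\frac C{h_0}.$$
Both $t^2$ and $1/h_0$ are of order $n^{-2s/(2s+1)}$. The negative part of the error is bounded in the same way, using the block to the left of $D$. □
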